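\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\En}{\mathcal E}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\hSig}{\hat{\boldsymbol\Sigma}_n}
\newcommand{\T}{\mathbf T}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\I}{\mathbf I}
\newcommand{\J}{\mathbf J}
\newcommand{\av}{\mathbf a}
\newcommand{\He}{\mathsf H}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\GM}{GM}
\DeclareMathOperator{\TV}{TV}

\title{The price of positivity in Toeplitz covariance estimation:
non-negative least squares and dictionary size}
\author{Claude}
\date{Autonomous unpublished manuscript}

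\begin{document}
\maketitle

\begin{abstract}
In massive MIMO, the Toeplitz covariance matrix of an array of $p$ antennas is
commonly estimated by a non-negative least squares (NNLS) fit over $G$
equispaced steering vectors. We ask whether this fit retains the almost
dimension-free operator norm error of plain diagonal averaging. The answer
depends on the size of the dictionary. For $G\le 2p$, the error from $n$
Gaussian samples is $\mathcal O(\log(p)/\sqrt n)$. For $G>2p$, its worst case is
of order $\sqrt{\min\{p,G-2p\}/n}$, up to logarithmic factors, once $n$ is
polynomially larger than the numerator. In particular, the nearest positive
semi-definite Toeplitz matrix can be essentially as inaccurate as the
unstructured sample covariance matrix. The upper bound also covers dictionaries
that are augmented by data-dependent spike locations.
\end{abstract}


\section{Introduction}

Suppose that we observe $n\ge p$ i.i.d.\ samples of a mean-zero Gaussian vector
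in dimension $p$. The relative operator norm error of the sample covariance
matrix is then in general of order $\sqrt{p/n}$ \cite{vershynin}. If the
covariance matrix is Toeplitz, averaging along the diagonals reduces the error
to $\mathcal O(\log(p)/\sqrt n)$ \cite{cai,kabanava}. The averaged matrix,
however, need not be positive semi-definite. A standard remedy is to enforce both
structures by a fit in Frobenius norm, either exactly \cite{grigoriadis} or by
\emph{non-negative least squares (NNLS)} over a dictionary of $G$ rank-one
Toeplitz matrices.

Maly, Yang, Dirksen, Rauhut, and Caire \cite{maly} present both sides of this
picture. They evaluate NNLS empirically with $G=2p$, and they survey operator
norm guarantees for diagonal averaging. This suggests a question which seems not
to have been considered: \emph{does the NNLS fit keep the gain from the Toeplitz
structure in operator norm, and does the choice of $G$ matter?}

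One might expect that a finer dictionary costs only computation time. We show
that it also costs samples. Up to lower order factors, the worst-case error of
NNLS is
\begin{align}\label{eq:D}
 \min\Big\{1,\sqrt{\frac Dn}\Big\},
 \qquad\text{where}\qquad
 D:=1+\min\{p,(G-2p)_+\}.
\end{align}
The value $G=2p$ thus marks the end of the stable range. For $G\ge(2+\eta)p$ with
any fixed $\eta>0$, essentially the whole gain from the Toeplitz structure is
lost.

\subsection{Outline and Notation}

Section~\ref{sec:model} describes the estimator, states the main result, and
relates it to earlier work. Section~\ref{sec:upper} proves the upper bound in a
more general form, and Section~\ref{sec:lower} proves the lower bound.

Throughout, $p\ge3$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant
$C$, and $a\lesssim_\beta b$ if $C$ may depend on $\beta$. Numbered constants are
absolute and keep their value. Rows and columns are indexed by $0,\dots,p-1$. We
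use $\|\cdot\|$, $\|\cdot\|_*$, and $\|\cdot\|_F$ for the \emph{operator},
\emph{nuclear}, and \emph{Frobenius norm}, and $\langle\cdot,\cdot\rangle$ for the
Frobenius inner product of Hermitian matrices. The \emph{Frobenius projection}
$\Pi_\K$ onto a closed convex set $\K$ satisfies
\begin{align}\label{eq:VI}
 \langle\Pi_\K(\A)-\A,\ \mathbf S-\Pi_\K(\A)\rangle\ge0
 \qquad\text{for all }\mathbf S\in\K .
\end{align}
The indicator function of a set $S$ is $\chi_S$. To \emph{clip} a function at
level $B$ means to project its values onto $[-B,B]$. The \emph{geometric mean} of a
positive function on the circle is
$\GM(f)=\exp(\frac1{2\pi}\int_0^{2\pi}\log f\dd\theta)$.


\section{Motivation --- NNLS in massive MIMO}\label{sec:model}

The response of a uniform linear array to a wave of spatial frequency $\theta$ is
the \emph{steering vector}
\begin{align*}
 \av(\theta)=(1,e^{\ii\theta},\dots,e^{\ii(p-1)\theta})^\top .
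\end{align*}
In the model of \cite[Section 2]{maly}, the channel covariance matrix $\Sig$ is a
mixture of the \emph{atoms} $\av(\theta)\av(\theta)^\He$. The mixing measure is
called the \emph{angular scattering function (ASF)}. After normalizing the known
noise power to one, the base station observes i.i.d.\ vectors
$\mathbf X^1,\dots,\mathbf X^n\sim\mathcal{CN}(\mathbf 0,\Sig+\I)$ and forms
\begin{align*}
 \hSig=\frac1n\sum_{j=1}^n\mathbf X^j(\mathbf X^j)^\He-\I .
\end{align*}

\paragraph{The estimator.}
For an integer $G\ge p$, let $\Theta_G=\{2\pi j/G:0\le j<G\}$, and let
$\Theta_\infty$ be the whole circle. Let $\K_G$ be the closed convex cone generated
by the atoms with $\theta\in\Theta_G$. By Carath\'eodory's theorem
\cite{grenander}, $\K_\infty$ is the cone of all positive semi-definite Toeplitz
matrices, and each of its elements is a finite non-negative combination of atoms.
The NNLS estimator with a Dirac dictionary of size $G$ is
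\begin{align*}
 \hSig^G=\Pi_{\K_G}(\hSig).
\end{align*}
The procedure of \cite{maly} also appends a few atoms at spike locations found by
MUSIC. We include these in Section~\ref{sec:upper}. To separate the statistical
error from the discretization error, we first let $\Sig$ be exactly representable
and consider
\begin{align*}
 \mathcal R(p,n,G)=\sup\big\{\E\|\hSig^G-\Sig\|:\ \Sig\in\K_G,\ \|\Sig\|\le1\big\}.
\end{align*}

\begin{theorem}\label{thm:main}
For every $\kappa\in(0,\frac14]$ there is $c_\kappa>0$ such that the following
holds. If $n\ge\log(p)$, $G\in\{p,p+1,\dots\}\cup\{\infty\}$, and $D$ is as in
\eqref{eq:D}, then
\begin{align*}
 \frac{c_\kappa}{\log^{30}(p)}\min\Big\{n^{-\kappa},\sqrt{\frac Dn}\Big\}
 \ \le\ \mathcal R(p,n,G)\ \lesssim\
 \log^3(p)\min\Big\{1,\sqrt{\frac Dn}\Big\}.
\end{align*}
For $G\le2p$, one has $\mathcal R(p,n,G)\lesssim\log(p)/\sqrt n$.
\end{theorem}

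The two bounds agree up to $\log$-factors whenever $n\ge D^{1+\eta}$ for a fixed
$\eta>0$. For smaller $n$, an arbitrarily small power of $n$ remains between them.
Consider the regime $n=p$, which is typical of massive MIMO. The worst-case error
is then $p^{-1/2+o(1)}$ for $G=2p$, but $p^{o(1)}$ for $G=3p$ and for $G=\infty$.

The growth of the class $\K_G$ does not explain this loss. Let $\A$ be the diagonal
average of $\hSig$. Then $\A+(-\lambda_{\min}(\A))_+\I$ is positive semi-definite
and Toeplitz, and its error is at most $2\|\A-\Sig\|$. It therefore has error
$\mathcal O(\log(p)/\sqrt n)$ for all $\Sig\in\K_\infty$ with $\|\Sig\|\le1$. The
loss is caused by the least squares fit.

Let us stress that the lower bound concerns the worst case in high dimension. The
ASFs behind it are neither smooth nor sparse, and we have not optimized the powers
of the logarithm. We make no claim about the size of the effect for a typical
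channel and moderate $p$.

\paragraph{Related work.}
NNLS fits of the ASF are developed in \cite{song,khalilsarai,yang} and are combined
with dithered quantization in \cite{plugin}. The guarantees for NNLS that we know
of, e.g., \cite{slawski,fengler}, control the Euclidean prediction error or, under
conditions on the design, the coefficients. Here, the Euclidean bound only gives
the rate $\sqrt{p/n}$, whatever $G$ is. Closest to our upper bound is the positive
semi-definite estimator of \cite{cai}, see also \cite[Section 1.5]{kabanava}. It
takes the positive part of a spectral density estimate on $2p-1$ frequencies and
involves no least squares fit. It is known that least squares over a convex set can
be far from minimax in Euclidean loss \cite{chatterjee}, and that convex methods can
fail to profit from simultaneous structures \cite{oymak}. Theorem~\ref{thm:main}
describes a different effect, since projecting onto $\K_G$ never increases the
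Frobenius error.


\section{Stability of NNLS in operator norm}\label{sec:upper}

In this section, $\K$ is the cone generated by $\K_G$ and $r\ge0$ further atoms at
arbitrary frequencies. We require $r=0$ if $G<2p$, and we set
\begin{align*}
 \Lambda=\begin{cases}
  1&\text{if }G\le2p\text{ and }r=0,\\
  \sqrt{D+r}\,\log^2(p)&\text{else.}
 \end{cases}
\end{align*}

\begin{theorem}\label{thm:upper}
For all Hermitian $\A$ and all $\Sig_0\in\K$,
\begin{align}\label{eq:det}
 \|\Pi_\K(\A)-\Sig_0\|\lesssim\Lambda\log(p)\,\|\A-\Sig_0\| .
\end{align}
If $\Sig\succcurlyeq\mathbf 0$ and $n\ge\log(p)$, then with probability at least
$1-p^{-8}$, simultaneously for all choices of the additional atoms,
\begin{align*}
 \|\Pi_\K(\hSig)-\Sig\|\lesssim\Lambda\log(p)
 \Big(\frac{1+\|\Sig\|}{\sqrt n}+\inf_{\Sig_0\in\K}\|\Sig-\Sig_0\|\Big).
\end{align*}
\end{theorem}

Since the additional atoms may depend on the samples, the theorem covers the
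three-step estimator of \cite{maly} with $2p$ equispaced Dirac atoms. The infimum
accounts for discretization and for misplaced spikes. For instance, if the ASF has
an $L$-Lipschitz density and $G\ge 2p$, the infimum is $\mathcal O(L/p)$. Indeed,
Jackson's kernel approximates the density to this accuracy by a non-negative
trigonometric polynomial of degree $p$, for which the grid is an exact quadrature.
The estimate \eqref{eq:det} applies to any input, including estimators built from
quantized samples.

The factor $\sqrt D$ in \eqref{eq:det} is sharp up to $\log$-factors. To see this,
let $\A$ be the diagonal average of $\hSig$ and apply Theorem~\ref{thm:main} with
$n$ large. This bears on the closing remark of \cite{maly} that error bounds pass
to projected estimators. Projecting onto the positive semi-definite cone costs at
most a factor $2$ in operator norm. Projecting onto the Toeplitz matrices costs at
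most $\mathcal O(\log(p))$, by Lemma~\ref{lem:symbol} below. Projecting onto their
intersection can cost $\sqrt p$, up to $\log$-factors.

\subsection{Symbols}

Let $\omega$ be the uniform probability measure on $\Theta_G$. For bounded real
$f$, define
\begin{align*}
 \T(f)=\int f(\theta)\,\av(\theta)\av(\theta)^\He\dd\omega(\theta).
\end{align*}
Then $\T(f)\in\K_G$ if $f\ge0$, and $\T(1)=\I$. Hence $\|\T(f)\|\le\|f\|_\infty$.
Conversely, we attach to a Hermitian matrix $\A$ the real function
\begin{align*}
 s_\A(\theta)=\sum_{l,l'}\frac{A_{l,l'}}{w_{l-l'}}\,e^{-\ii(l-l')\theta},
 \qquad w_m=\max\{p-|m|,\,2p-G\}.
\end{align*}
For $|m|<p$, exactly $w_m$ pairs $(l,l')$ satisfy $l-l'\equiv m$ modulo $G$. Thus
$\T(s_\A)$ arises from $\A$ by averaging over these classes of entries. The atoms of
$\K_G$ are constant on each class, so $\T(s_\A)$ is the orthogonal projection of
$\A$ onto the span of $\K_G$. For $G\ge2p$, it is the diagonal average of $\A$.

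\begin{lemma}\label{lem:symbol}
One has $\|s_\A\|_\infty\lesssim\log(p)\|\A\|$. Moreover, there is $C_0\ge1$ such
that, for $\Sig\succcurlyeq\mathbf 0$ and $n\ge\log(p)$, the bound
\begin{align*}
 \|s_{\hSig-\Sig}\|_\infty\le C_0(1+\|\Sig\|)\frac{\log(p)}{\sqrt n}
\end{align*}
holds in expectation and with probability at least $1-p^{-8}$.
\end{lemma}

\begin{proof}
Let $\mathbf W=[1/w_{l-l'}]_{l,l'}$. Then $s_\A(\theta)$ is the inner product of
$\A$ with a unitary conjugate of $\mathbf W$. For the first claim it thus suffices
to show $\|\mathbf W\|_*\lesssim\log(p)$. Summation by parts gives, for
$1\le s\le p$,
\begin{align*}
 \frac1{\max\{s,2p-G\}}=\frac1p+\sum_{\sigma=2}^p\gamma_\sigma(\sigma-s)_+ ,
\end{align*}
where $\gamma_\sigma$ is a second difference of the left-hand side for $\sigma<p$,
and a first difference for $\sigma=p$. Hence $|\gamma_\sigma|\lesssim\sigma^{-3}$,
except for $\sigma\in\{2p-G,p\}$, where $|\gamma_\sigma|\lesssim\sigma^{-2}$. The
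matrix $[(\sigma-p+|l-l'|)_+]$ is the sum of $[(\sigma-|l-l'-p|)_+]$ and its
transpose. Up to zero rows and columns, the latter matrix is a submatrix of the
positive semi-definite $2\sigma\times2\sigma$ matrix $[(\sigma-|j-j'|)_+]$, whose
trace is $2\sigma^2$. Therefore
$\|\mathbf W\|_*\le1+4\sum_\sigma|\gamma_\sigma|\sigma^2\lesssim\log(p)$.

For the second claim we argue as in \cite[proof of Theorem 3]{kabanava}. We have
$\|\mathbf W\|^2\le\|\mathbf W\|_F^2\le\sum_{|m|<p}(p-|m|)^{-1}\lesssim\log(p)$.
For fixed $\theta$, Bernstein's inequality \cite{vershynin} gives
\begin{align*}
 |s_{\hSig-\Sig}(\theta)|\lesssim(1+\|\Sig\|)\sqrt{\log(p)}
 \Big(\sqrt{\frac un}+\frac un\Big)
\end{align*}
with probability at least $1-2e^{-u}$. The supremum norm of a trigonometric
polynomial of degree less than $p$ is at most twice its maximal modulus on $8p$
equispaced points. A union bound and integration over $u$ finish the proof.
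\end{proof}

\subsection{An approximate maximum principle}

We will compare the NNLS solution with a clipped version of itself, as in the
truncation method for obstacle problems \cite{kinderlehrer}. The following lemma
quantifies how far this method fails for large dictionaries. For even $N$ and
$f,g\colon\Z_N\to\R$, let $\hat f(\mu)=\frac1N\sum_xf(x)e^{-2\pi\ii\mu x/N}$ and
\begin{align*}
 \En_d(f,g)=\sum_{-N/2<\mu\le N/2}(|\mu|-d)_+\,\hat f(\mu)\overline{\hat g(\mu)} .
\end{align*}

\begin{lemma}\label{lem:kato}
Let $0\le d<N/4$ and $r\ge0$ be integers. Let $q$ be a quotient of two real
trigonometric polynomials of degree at most $r$ in $2\pi x/N$, without poles on
$\Z_N$. If $f,\varphi\colon\Z_N\to\R$ satisfy $|\varphi|\le1$ and
$\varphi\cdot(f-q)=|f-q|$, then
\begin{align*}
 -\En_d(\varphi,f)\lesssim\sqrt{1+d+r}\,\log^2(N)\,\En_d(f,f)^{1/2}.
\end{align*}
\end{lemma}

\begin{proof}
We begin with three properties of $\En_0$. Put
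$\tau_j=\frac1N|\sum_{0\le l<N/2}e^{2\pi\ii lj/N}|^2$. Then
$|\mu|=\sum_{j\in\Z_N}\tau_j(1-\cos(2\pi j\mu/N))$ for $|\mu|\le N/2$, so that
\begin{align*}
 \En_0(\varphi,u)=\sum_{x\ne y}\frac{\tau_{x-y}}{2N}
 (\varphi(x)-\varphi(y))(u(x)-u(y)),
 \qquad0\le\frac{\tau_j}{2N}\le\frac1{8|j|^2},
\end{align*}
where $|j|$ is the cyclic distance to $0$. Let $\TV(u)=\sum_x|u(x+1)-u(x)|$. For all
$u\colon\Z_N\to\R$ we have
\begin{gather}
 \En_0(\varphi,u)\ge0\quad\text{if }\varphi u=|u|,\label{eq:sign}\\
 |\En_0(\varphi,u)|\lesssim\log(N)\TV(u),\label{eq:tv}\\
 \sum_{x\ne y}\frac{(u(x)-u(y))^2}{|x-y|^2}\lesssim\En_0(u,u).\label{eq:besov}
\end{gather}
Indeed, every summand in \eqref{eq:sign} is non-negative. The bound \eqref{eq:tv}
follows from $\sum_x|u(x+j)-u(x)|\le|j|\TV(u)$. The bound \eqref{eq:besov} follows
from Parseval's identity and
$\sum_{j\ge1}j^{-2}\sin^2(\pi j\mu/N)\lesssim|\mu|/N$.

Now set $\sigma=\En_d(f,f)^{1/2}$ and $K=1+d+r$. Split $f=f_0+g$, where $f_0$ collects
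the frequencies $|\mu|\le2d$. Since $\sum_\mu|\hat\varphi(\mu)|^2\le1$, the
Cauchy--Schwarz inequality gives
\begin{align*}
 |\En_d(\varphi,f_0)|\le\sqrt d\,\sigma,\qquad
 |\En_d(\varphi,g)-\En_0(\varphi,g)|\le\sqrt d\,\sigma .
\end{align*}
Moreover, $\En_0(g,g)\le2\sigma^2$. It remains to bound $-\En_0(\varphi,g)$.

We use a $K$-term Haar approximation of $g$, cf.\ \cite{devore}. Bisect
$\{0,\dots,N-1\}$ recursively into intervals whose lengths differ by at most one.
For an interval $I$ with halves $I'$ and $I''$, let $\delta_I$ be the absolute
difference of the averages of $g$ over $I'$ and $I''$. By Jensen's inequality,
\begin{align*}
 \delta_I^2\lesssim\sum_{x\in I',\,y\in I''}\frac{(g(x)-g(y))^2}{|x-y|^2}.
\end{align*}
Each pair $x,y$ is separated exactly once, so \eqref{eq:besov} yields
$\sum_I\delta_I^2\lesssim\sigma^2$. As $g$ has mean zero, $g=\sum_Ih_I$, where $h_I$ is
supported on $I$, is constant on $I'$ and on $I''$, and satisfies
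$|h_I|\le\delta_I$. Let $g_1$ be the sum of the $K$ terms with largest $\delta_I$
(all terms, if there are fewer), and let $g_2=g-g_1$. Every point lies in
$\mathcal O(\log N)$ intervals. Hence $g_1$ has at most $3K$ jumps and
\begin{align*}
 \TV(g_1)\lesssim\sqrt K\sigma,\qquad
 B:=\|g_2\|_\infty\lesssim\frac{\log(N)\,\sigma}{\sqrt K}.
\end{align*}

The function $f_0-q$ is a quotient of trigonometric polynomials of degree
$\mathcal O(K)$. Unless it is constant, it has $\mathcal O(K)$ poles and critical
points. Thus $\Z_N$ splits into $\mathcal O(K)$ arcs on each of which
$u=f_0-q+g_1$ is monotone. Clipping $u$ at level $B$ therefore gives a function
$u_B$ with $\TV(u_B)\lesssim KB$.

Recall that $g_2+u=f-q$. Where $u>B$, we have $\varphi=1$ and $g_2+u_B\ge0$. The case
$u<-B$ is symmetric. So $\varphi\cdot(g_2+u_B)=|g_2+u_B|$ everywhere, and
\eqref{eq:sign} gives $-\En_0(\varphi,g_2)\le\En_0(\varphi,u_B)$. With \eqref{eq:tv}
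we conclude that
\begin{align*}
 -\En_0(\varphi,g)\lesssim\log(N)\big(\TV(g_1)+\TV(u_B)\big)
 \lesssim\sqrt K\log^2(N)\,\sigma. &\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{prop:stable}
For all Hermitian $\A$ and all $\Sig_0\in\K$, one has
$\|\Pi_\K(\A)-\Sig_0\|\lesssim\Lambda\,\|s_{\A-\Sig_0}\|_\infty$.
\end{proposition}

\begin{proof}
Put $e=s_{\A-\Sig_0}$, $\varepsilon=\|e\|_\infty$, and $\mathbf S=\Pi_\K(\A)$. Since
$\K$ lies in the span of $\K_G$, we have $\mathbf S=\Pi_\K(\Sig_0+\T(e))$. We may
assume $\varepsilon>0$. If $G>3p$, the claim follows from
$\|\mathbf S-\Sig_0\|_F\le\|\T(e)\|_F\le\sqrt p\,\varepsilon$.

Let $G\le3p$. Write $\Sig_0=\T(u)+\mathbf V$ and
$\mathbf S=\T(u^*)+\mathbf V^*$, where $u,u^*\ge0$ and $\mathbf V,\mathbf V^*$ are
non-negative combinations of those additional atoms that are off the grid. For
$G\ge2p$, trigonometric interpolation shows that the atom at
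$\theta_0\notin\Theta_G$ is the image under $\T$ of
\begin{align}\label{eq:kernel}
 \frac{\sin(G(\theta-\theta_0)/2)}{\sin((\theta-\theta_0)/2)}\quad(G\text{ odd}),
 \qquad
 \frac{\sin(G(\theta-\theta_0)/2)}{\tan((\theta-\theta_0)/2)}\quad(G\text{ even}).
\end{align}
Hence $\mathbf V^*-\mathbf V=\T(q)$ for a linear combination $q$ of at most $r$ such
kernels.

Let $v$ arise from $\rho=u^*-u-e$ by clipping at level $\varepsilon$, and set
$f=\rho-v+q$. Then
\begin{align*}
 v\cdot(f-q)=\varepsilon|f-q|,\qquad \mathbf S-\Sig_0=\T(e+v+f).
\end{align*}
Moreover, $u+e+v\ge0$. Indeed, this function is at least $u^*$ where
$\rho\le\varepsilon$, and it equals $u+e+\varepsilon$ elsewhere. We can thus test
\eqref{eq:VI} with $\T(u+e+v)+\mathbf V=\mathbf S-\T(f)$ and obtain
\begin{align}\label{eq:test}
 \|\T(f)\|_F^2\le-\langle\T(v),\T(f)\rangle .
\end{align}
Since $\|\mathbf S-\Sig_0\|\le2\varepsilon+\|\T(f)\|_F$, it remains to bound
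$\|\T(f)\|_F$.

Suppose first that $G\le2p$ and $r=0$. The Gram matrix
$[|\av(\theta)^\He\av(\theta')|^2]_{\theta,\theta'\in\Theta_G}$ of the atoms has
diagonal entries $p^2$. Its row sums equal $Gp$ because $\T(1)=\I$. Therefore
\begin{align*}
 \langle\T(v),\T(f)\rangle\ge\frac{\varepsilon}{G^2}
 \big(p^2-p(G-p)\big)\sum_{\theta\in\Theta_G}|f(\theta)|\ge0,
\end{align*}
and \eqref{eq:test} gives $\T(f)=\mathbf 0$.

In all other cases, $2p\le G\le3p$. Put $N=2G$ and $d=G-2p$, so that $d<N/4$. For a
function $g$ on the grid, define $\tilde g(x)=(-1)^xg(2\pi x/G)$ on $\Z_N$. The
Fourier coefficient of $\tilde g$ at $\mu\equiv G-2m$ is
$\int ge^{\ii m\theta}\dd\omega$, and the remaining coefficients vanish. For
$|m|\le G/2$ we have $|\mu|=G-2|m|$, so $(|\mu|-d)_+=2(p-|m|)_+$. Consequently,
\begin{align*}
 \langle\T(g),\T(f)\rangle=\tfrac12\En_d(\tilde g,\tilde f).
\end{align*}
At $\theta=2\pi x/G$, the numerators in \eqref{eq:kernel} are constant multiples of
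$(-1)^x$. Hence $\tilde q$ is a quotient as required in Lemma~\ref{lem:kato}.
Applying the lemma with $\varphi=\tilde v/\varepsilon$ to \eqref{eq:test} yields
$\|\T(f)\|_F\lesssim\sqrt{D+r}\,\log^2(p)\,\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper} and of the upper bounds in Theorem
\ref{thm:main}]
Since $s_{\hSig-\Sig_0}=s_{\hSig-\Sig}+s_{\Sig-\Sig_0}$,
Proposition~\ref{prop:stable} and Lemma~\ref{lem:symbol} imply
Theorem~\ref{thm:upper}. With $r=0$ they also give
$\mathcal R(p,n,G)\lesssim\Lambda\log(p)/\sqrt n$.

To obtain the minimum with $1$, it suffices to show
$\|\Pi_{\K_G}(\A)\|\lesssim\|\A\|$ and to apply this to
$\A=\Sig+\T(s_{\hSig-\Sig})$. Write
$\Pi_{\K_G}(\A)=\sum_ju_j\av(\theta_j)\av(\theta_j)^\He$ with all $u_j>0$. Optimality
in $u_j$ gives
\begin{align*}
 \sum_{j'}u_{j'}|\av(\theta_j)^\He\av(\theta_{j'})|^2
 =\av(\theta_j)^\He\A\av(\theta_j)\le p\|\A\| .
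\end{align*}
Hence the weights in any arc of length $1/p$ sum to $\mathcal O(\|\A\|/p)$. The large
sieve inequality \cite{montgomery} states that a sum of atoms at $\delta$-separated
frequencies has norm at most $p+2\pi/\delta$. Divide the circle into $8p$ equal
arcs. Given a unit vector $\mathbf v$, pick a maximizer of
$|\mathbf v^\He\av(\theta)|$ in each arc, and apply the large sieve to the even and
the odd arcs separately. This yields
$\mathbf v^\He\Pi_{\K_G}(\A)\mathbf v\lesssim\|\A\|$.
\end{proof}


\section{The cost of redundant dictionaries}\label{sec:lower}

We now prove the lower bound in Theorem~\ref{thm:main}. Let $\J$ be the Toeplitz
matrix with ones in the corners $(0,p-1)$ and $(p-1,0)$ and zeros elsewhere. The
underlying idea goes back to Szeg\H o's formula for the prediction error
\cite{grenander}: the matrix $\T(f)-t\J$ stays positive semi-definite until $t$ is
about $\GM(f)$. We take $f$ close to the noise level on many arcs and large
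elsewhere, and we push $t$ to its limit. Since the logarithm is concave, sampling
noise lowers this limit and moves the matrix out of the cone. The corners have
little weight in the Frobenius norm, so NNLS responds with a large change in these
two entries.

\subsection{Geometric means and corner entries}

We need a polynomial substitute for the outer function of a weight.

\begin{lemma}\label{lem:outer}
There are $c_0\in(0,1)$ and $C_1\ge1$ such that the following holds. Let
$1\le k\le p$, and let $F>0$ be a step function on the circle with at most $2k$
jumps and $\max F\le p^3\min F$. Then there is a polynomial $P$ of degree at most
$C_1k\log^4(p)$ with $|P(e^{\ii\theta})|\le F(\theta)$ for all $\theta$ and
$P(0)\ge c_0\GM(F)$.
\end{lemma}

\begin{proof}
By scaling, assume $0\le\log F\le B:=3\log(p)$. The function
\begin{align*}
 \ell(\theta)=\inf_{\theta'}\big(\log F(\theta')+3kB^2|\theta-\theta'|\big)
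\end{align*}
is $3kB^2$-Lipschitz and satisfies $0\le\ell\le\log F$. It equals $\log F$ at distance
more than $1/(3kB)$ from the jumps, so its mean is at least $\log\GM(F)-1$. By
Jackson's theorem \cite{zygmund}, there is a polynomial $h$ of degree
$\mathcal O(kB^2)$ with $h(0)\in\R$ and
$|\mathrm{Re}\,h(e^{\ii\theta})-\ell(\theta)|\le1$. The logarithmic bound on the
$L_1$-norm of the Dirichlet kernel gives $|h|\lesssim\log^2(p)$ on the closed unit
disc, where also $\mathrm{Re}\,h\ge-1$. A partial sum $P_0$ of $\sum_jh^j/j!$ with
$\mathcal O(\log^2(p))$ terms therefore satisfies $|P_0-e^h|\le\frac12|e^h|$ on the
disc. The polynomial $P=P_0/(2e)$ has the required properties with $c_0=1/(4e^3)$.
\end{proof}

\paragraph{Reduction to large parameters.}
The matrices $\mathbf 0$ and $(2p\sqrt n)^{-1}\av(0)\av(0)^\He$ belong to $\K_G$ and
have distance $1/(2\sqrt n)$. The Kullback--Leibler divergence of the corresponding
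laws of the samples is at most $1/8$. Le Cam's two-point method thus gives
$\mathcal R(p,n,G)\gtrsim n^{-1/2}$. This proves the lower bound if
$\min\{n,D\}<\log^{60}(p)$, and also if $p$ is bounded in terms of $\kappa$. From now
on we set $\beta=2\kappa\le\frac12$ and assume that
\begin{align}\label{eq:large}
 \min\{n,D\}\ge\log^{60}(p)
 \quad\text{and}\quad p\text{ is sufficiently large in terms of }\beta .
\end{align}
In particular, $G>2p$.

\paragraph{A family of ASFs.}
Let $C_2=2/c_0^2$ and $c_1=1/(2+8C_2)$. Fix $\lambda=\lambda(\beta)\in(0,\frac12]$ with
$2C_2\lambda^{\beta/4}\le c_0/8$, and define
\begin{align*}
 k=\Big\lfloor\frac{D-1}{4C_1\log^4(p)}\Big\rfloor,\qquad
 b=\frac{2C_0\log(p)}{\lambda\sqrt n},\qquad
 H=\min\Big\{\frac{c_1}b,\ k^{\frac1{2-2\beta}}\Big\}.
\end{align*}
By \eqref{eq:large}, we have $\log^{28}(p)\lesssim_\beta H\le p$. The number
$t_0=bH^{1-\beta}$ thus satisfies
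\begin{align}\label{eq:t0}
 b\log^{14}(p)\lesssim_\beta t_0\le b\sqrt k,\qquad
 t_0\gtrsim\frac1{\log(p)}\min\Big\{n^{-\kappa},\sqrt{\frac Dn}\Big\}.
\end{align}
Let $k'$ be the largest multiple of $k$ not exceeding $p/(4C_1\log^4(p))$. Then
$k'\gtrsim p/\log^4(p)$. The set $\{\theta:k\theta\bmod2\pi\in[0,2\pi\beta)\}$ consists of
$k$ arcs. We subdivide it into half-open arcs $I_1,\dots,I_{k'}$ of equal length. For
$\mathbf x\in[\lambda,2-\lambda]^{k'}$, let
\begin{align*}
 f_{\mathbf x}(\theta)=\begin{cases}
  bx_i&\text{if }\theta\in I_i,\\
  bH&\text{if }\theta\notin I_1\cup\dots\cup I_{k'} .
 \end{cases}
\end{align*}
With $\mathbf 1=(1,\dots,1)$, we have $f_{\mathbf x}\ge\lambda f_{\mathbf 1}\ge\lambda b$ and
\begin{align}\label{eq:GM}
 \GM(f_{\mathbf x})=t_0\prod_{i}x_i^{\beta/k'}\le2t_0 .
\end{align}
The next lemma is where the redundancy of the dictionary enters.

\begin{lemma}\label{lem:corner}
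Let $\mathbf Z=[z_{l-l'}]$ be Hermitian Toeplitz with $z_m=0$ for $|m|<p-k$. Then
$\mathbf Z=\T(g)$ for a function $g$ with
$|g|\le(c_0t_0)^{-1}\big(\sum_{|m|<p}|z_m|\big)f_{\mathbf 1}$.
\end{lemma}

\begin{proof}
We have $f_{\mathbf 1}(\theta)=F(k\theta)$ for a step function $F$ with two jumps and
$\GM(F)=t_0$. Let $P$ be the polynomial of degree at most $C_1\log^4(p)$ that
Lemma~\ref{lem:outer} provides for $F$, and put $Q(\theta)=P(e^{\ii k\theta})/P(0)$. Then
$|Q|\le f_{\mathbf 1}/(c_0t_0)$, and all frequencies of $Q-1$ lie in $[k,D-1]$. Set
\begin{align*}
 g(\theta)=2\,\mathrm{Re}\Big(Q(\theta)\sum_{m=p-k}^{p-1}\overline{z_m}e^{\ii m\theta}\Big).
\end{align*}
This function differs from $\sum_{|m|<p}z_me^{-\ii m\theta}$ only by frequencies whose
modulus lies between $p$ and $p+D-2<G-p$. These are annihilated by $\T$, so
$\T(g)=\mathbf Z$.
\end{proof}

We measure the room in the corners in a way that is robust to small perturbations.
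Call $(t,y)$ \emph{admissible} for $\mathbf x$ if $t\ge0$, $y\ge0$ is a bounded
measurable function, and $\T(f_{\mathbf x}+y)-t\J\in\K_G$. Define
\begin{align*}
 \Phi(y)=\|y\|_\infty+\frac{4C_2\sqrt k}{\lambda}\int|y|\dd\omega,\qquad
 V(\mathbf x)=\sup_{(t,y)\text{ admissible}}\big(t-\Phi(y)\big)\ge0 .
\end{align*}

\begin{lemma}\label{lem:szego}
One has $V(\mathbf 1)\ge c_0t_0/2$. Every pair $(t,y)$ that is admissible for
$\mathbf x$ satisfies
\begin{align}\label{eq:szego}
 t\le C_2\GM(f_{\mathbf x})+\tfrac12\Phi(y).
\end{align}
In particular, $V(\mathbf x)\le C_2\GM(f_{\mathbf x})$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:corner}, $\frac12c_0t_0\J=\T(g)$ with $|g|\le f_{\mathbf 1}$. So
$(c_0t_0/2,0)$ is admissible for $\mathbf 1$.

For \eqref{eq:szego}, apply Lemma~\ref{lem:outer} to $f_{\mathbf x}^{-1/2}$, which has
at most $2k'$ jumps. We obtain a polynomial $P$ of degree at most $p/4$ with
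$|P|^2\le1/f_{\mathbf x}$ on the circle and $P(0)^2\ge c_0^2/\GM(f_{\mathbf x})$. Define
$\mathbf v\in\C^p$ by
\begin{align*}
 \mathbf v^\He\av(\theta)=P(e^{\ii\theta})+e^{\ii(p-1)\theta}\overline{P(e^{\ii\theta})}.
\end{align*}
Then $v_0=v_{p-1}=P(0)$. As $\T(f_{\mathbf x}+y)-t\J$ is positive semi-definite,
\begin{align*}
 2tP(0)^2\le\int|\mathbf v^\He\av|^2(f_{\mathbf x}+y)\dd\omega
 \le4+\frac4{\lambda b}\int y\dd\omega .
\end{align*}
The claim follows since $\GM(f_{\mathbf x})\le2t_0\le2b\sqrt k$.
\end{proof}

\subsection{Sampling noise}

Let $\B_i=\T(\chi_{I_i})$, and let $\epsilon_1,\dots,\epsilon_{k'}$ be independent
uniform signs. The sampling error dominates a random perturbation of the levels
$x_i$ in the following sense.

\begin{lemma}\label{lem:noise}
There is $c_2>0$ such that the following holds. Let $\Sig\succcurlyeq\mathbf 0$, let
$S\subset\{1,\dots,k'\}$, and let $0\le s\le c_2/(\sqrt n\log^2(p))$. If $\Delta$ is a
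convex function on the Hermitian matrices that is $1$-Lipschitz in Frobenius norm,
then
\begin{align*}
 \E\,\Delta(\hSig-\Sig)\ge\E\,\Delta\Big(s\sum_{i\in S}\epsilon_i\B_i\Big)-sp^{-4}.
\end{align*}
\end{lemma}

\begin{proof}
Each arc $I_i$ has length $\mathcal O(\log^4(p)/p)$. Take $\varrho=\lceil C\log^4(p)\rceil$
with $C$ large. Taylor expansion with $\varrho$ terms shows that all $\av(\theta)$,
$\theta\in I_i$, are within distance $p^{-2}$ of one subspace of dimension at most
$\varrho$. The eigenvalues of $\B_i$ beyond the $\varrho$ largest thus sum to at most
$p^{-4}\omega(I_i)$. Discarding them gives matrices
$\B_i'=\mathbf U_i\mathbf U_i^\He\preccurlyeq\B_i$, with $\mathbf U_i\in\C^{p\times\varrho}$,
such that $\sum_i\|\B_i-\B_i'\|_F\le p^{-4}$.

Since $\sum_i\B_i'\preccurlyeq\T(1)\preccurlyeq\Sig+\I$, we can realize the samples as
$\mathbf X^j=\sum_{i\in S}\mathbf U_i\mathbf g_i^j+\mathbf Y^j$. Here all
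$\mathbf g_i^j$ and $\mathbf Y^j$ are independent mean-zero complex Gaussian vectors,
and the $\mathbf g_i^j\in\C^\varrho$ are standard. Put
$\xi_i=\frac1{n\varrho}\sum_j\|\mathbf g_i^j\|_2^2-1$. By rotation invariance,
\begin{align*}
 \E[\hSig-\Sig\mid(\xi_i)_{i\in S}]=\sum_{i\in S}\xi_i\B_i' .
\end{align*}
Realize $\epsilon_i$ as the sign of $\xi_i-\mathrm{med}(\xi_i)$. Then
$\E[\xi_i\mid\epsilon_i]=s_0\epsilon_i$ with
$s_0=\E|\xi_i-\mathrm{med}(\xi_i)|\ge\frac12\E|\xi_i|$. As $\E\xi_i^2=(n\varrho)^{-1}$ and
$\E\xi_i^4\lesssim(n\varrho)^{-2}$, H\"older's inequality gives
$s_0\gtrsim(n\varrho)^{-1/2}$. So $s_0\ge s$ if $c_2$ is small. By Jensen's inequality,
\begin{align*}
 \E\,\Delta(\hSig-\Sig)\ge\E\,\Delta\Big(s_0\sum_{i\in S}\epsilon_i\B_i'\Big).
\end{align*}
The right-hand side is even and convex in $s_0$, so it does not increase if we
replace $s_0$ by $s$. Replacing $\B_i'$ by $\B_i$ then costs at most $sp^{-4}$.
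\end{proof}

Lemma~\ref{lem:szego} locates $V$ only up to constant factors, which is too coarse
to detect the effect of one small perturbation. We therefore accumulate many
perturbations and select a step at which $V$ drops.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
\emph{(i) Choice of $\Sig$.}
Let $L=\lceil b\sqrt n\log^2(p)/c_2\rceil\lesssim_\beta\log^3(p)$ and
$h=(1-\lambda)/L$. Starting at $\mathbf 1$, let the $k'$ coordinates perform
independent symmetric random walks with steps $\pm h$, absorbed at $\lambda$ and
$2-\lambda$. The expected absorption time of each walk is $L^2$. By Markov's
inequality and symmetry, each coordinate equals $\lambda$ after $3L^2$ steps with
probability at least $1/3$. By Hoeffding's inequality, at least a quarter of the
coordinates do so, except with probability $e^{-k'/72}$. By \eqref{eq:GM} and
Lemma~\ref{lem:szego}, the expected final value of $V$ is at most
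\begin{align*}
 2C_2t_0\big(\lambda^{\beta/4}+e^{-k'/72}\big)\le\frac{c_0t_0}4,
\end{align*}
whereas its initial value is at least $c_0t_0/2$. Hence there is a deterministic
state $\mathbf x$ whose random successor $\mathbf x'$ satisfies
\begin{align}\label{eq:drop}
 V(\mathbf x)-\E V(\mathbf x')\ge\eta:=\frac{c_0t_0}{12L^2}.
\end{align}
Here $x_i'=x_i+h\epsilon_i$ for $i$ in the set $S$ of non-absorbed coordinates, and
$x_i'=x_i$ otherwise. Choose $(t,y)$ admissible for $\mathbf x$ with
$t-\Phi(y)\ge V(\mathbf x)-\eta/2>0$, and set
\begin{align*}
 \Sig=\T(f_{\mathbf x}+y)-t\J\in\K_G .
\end{align*}
From \eqref{eq:szego} we get $\Phi(y)<t\le4C_2t_0$. Therefore
$\|\Sig\|\le2bH+8C_2t_0\le bH/c_1\le1$.

\emph{(ii) Noise moves $\Sig$ far from the cone.}
For Hermitian $\mathbf E$, let $\Delta(\mathbf E)$ be the Frobenius distance from
$\Sig+\T(s_{\mathbf E})$ to $\K_G$. This function is convex and $1$-Lipschitz, and
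$\Delta(\mathbf 0)=0$. Consider
\begin{align*}
 \Sig'=\Sig+bh\sum_{i\in S}\epsilon_i\B_i=\T(f_{\mathbf x'}+y)-t\J .
\end{align*}
Put $\mathbf Z=[z_{l-l'}]=\Pi_{\K_G}(\Sig')-\Sig'$ and $\delta=\|\mathbf Z\|_F$. Since
$\delta^2=\sum_m(p-|m|)|z_m|^2$, we have
\begin{align*}
 \sum_{|m|<p}|z_m|\lesssim\delta\sqrt{\log(p)},\qquad
 \sum_{|m|<p-k}|z_m|^2\le\frac{\delta^2}k .
\end{align*}
By Parseval's identity, $z(\theta)=\sum_{|m|<p-k}z_me^{-\ii m\theta}$ thus satisfies
$\Phi(z)\lesssim_\beta\delta\sqrt{\log(p)}$. Lemma~\ref{lem:corner} gives
$\mathbf Z-\T(z)=\T(g)$ with $|g|\le\alpha f_{\mathbf x'}$, where
$0\le\alpha\lesssim_\beta\delta\sqrt{\log(p)}/t_0$. Consequently,
\begin{align*}
 \T\big((1+\alpha)f_{\mathbf x'}+y+|z|\big)-t\J
 =\Pi_{\K_G}(\Sig')+\T\big(\alpha f_{\mathbf x'}-g+|z|-z\big)\in\K_G .
\end{align*}
Dividing by $1+\alpha$ produces an admissible pair for $\mathbf x'$, whence
\begin{align*}
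 V(\mathbf x')\ge\frac{t-\Phi(y)-\Phi(z)}{1+\alpha}
 \ge V(\mathbf x)-\frac\eta2-\Phi(z)-\alpha t .
\end{align*}
Taking expectations and using \eqref{eq:drop}, we obtain
$\E\delta\gtrsim_\beta\eta/\sqrt{\log(p)}$. The choice of $L$ allows us to apply
Lemma~\ref{lem:noise} with $s=bh\le t_0$. This yields
\begin{align}\label{eq:far}
 \E\,\Delta(\hSig-\Sig)\gtrsim_\beta\frac{t_0}{\log^{13/2}(p)} .
\end{align}

\emph{(iii) The projection changes the corner.}
Let $e=s_{\hSig-\Sig}$ and $\mathbf R=\hSig^G-\Sig-\T(e)$. Since
$\hSig^G=\Pi_{\K_G}(\Sig+\T(e))$, we have
$\|\mathbf R\|_F=\Delta(\hSig-\Sig)$. By Lemma~\ref{lem:symbol}, the event
$\Omega=\{\|e\|_\infty\le\lambda b\}$ has probability at least $1-p^{-8}$. Moreover,
$\E\|\mathbf R\|_F^2\le\E\|\hSig-\Sig\|_F^2\le4p^2/n$. The complement of $\Omega$ thus
contributes at most $2p^{-3}n^{-1/2}\le2p^{-3}t_0$ to \eqref{eq:far}, so
\begin{align*}
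 \E\big[\|\mathbf R\|_F\chi_\Omega\big]\gtrsim_\beta\frac{t_0}{\log^{13/2}(p)} .
\end{align*}
On $\Omega$, the matrix $\Sig+\T(e)+t\J=\T(f_{\mathbf x}+y+e)$ belongs to $\K_G$.
Testing \eqref{eq:VI} with it gives
\begin{align*}
 \|\mathbf R\|_F^2\le t\langle\mathbf R,\J\rangle\le2t\,|R_{p-1,0}| .
\end{align*}
Recall that $t\le4C_2t_0$, and that $\|\T(e)\|\le b$ on $\Omega$. By Jensen's inequality
and the first estimate in \eqref{eq:t0},
\begin{align*}
 \E\|\hSig^G-\Sig\|\ge\E\big|[\hSig^G-\Sig]_{p-1,0}\big|
 \ge\frac{\big(\E[\|\mathbf R\|_F\chi_\Omega]\big)^2}{2t}-b
 \gtrsim_\beta\frac{t_0}{\log^{13}(p)} .
\end{align*}
The last estimate in \eqref{eq:t0} completes the proof.
\end{proof}

The proof shows that a single entry, the correlation of the two outermost antennas,
already has an error of the claimed order. The sample covariance matrix estimates
this entry with error $\mathcal O(n^{-1/2})$.


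\end{document}
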